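# Lossless Pruning of Pairwise Classifiers in Multiclass Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Pairwise screening gives each pair of classes its own features and its own linear score. With $K$ classes and $s$ features per pair, the classifier may use on the order of $K^2s$ features. We ask how many of them can be discarded without making any pair harder to separate. We prove that, for arbitrary means and an arbitrary common covariance matrix, at most $4(K-1)$ scores need to be kept. Every other score can be replaced by a linear combination of these, with the same mean differences and no larger variance. Consequently, one set of at most $4(K-1)s$ features is at least as informative as every set of $s$ features, while $(2K-3)s$ features can be necessary. This extends the volumetric spanner theorem from uncorrelated to arbitrarily correlated noise. We also give a construction by convex programming, and a data-driven version that keeps $O(K\log K)$ scores and needs only polylogarithmically many observations per class.

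**Keywords:** Correlated Noise; Feature Selection; Multi-class Linear Discriminant Analysis; Pairwise Screening; Volumetric Spanner

## 1. INTRODUCTION

Linear discriminant analysis (LDA) in high dimensions calls for feature selection (Fan and Fan, 2008). When there are many classes, different pairs of classes are usually best separated by different features. Pan, Wang and Li (2016) therefore proposed pairwise sure independence screening (PSIS). It selects a small model for each pair, fits a linear score on that model, and lets the $K(K-1)/2$ scores vote. Each model is small, but a new subject has to be measured on their union. The authors report the size of this union as a performance measure in their data example.

If every Bayes direction $\Sigma^{-1}(\mu_k-\mu_l)$ has at most $s$ nonzero entries, the union of the true models has at most $(K-1)s$ elements, because $K-1$ directions span all the others. Related structural assumptions underlie the theory of joint multi-class methods (Gaynanova et al., 2016; Mai et al., 2019; Bing et al., 2024). However, Pan et al. (2016, Remark 6) point out that dissimilar classes need not have a sparse Bayes direction. A few features may still separate such a pair well, but the pairwise models are then no longer linked, and their union can be quadratic in $K$. It is natural to ask whether most of the scores can nevertheless be removed. Greedy selection guided by pairwise Mahalanobis distances has recently been proposed (DUEL, 2026). We are not aware of an earlier worst-case answer to the question.

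The closest results concern uncorrelated noise. Any finite set of vectors in $\mathbb R^d$ has a small subset, called a volumetric spanner, that represents every member with a coefficient vector of Euclidean norm at most one. Hazan and Karnin (2016) obtained size $12d$, and Bhaskara et al. (2023) obtained $3d$. This answers our question for uncorrelated scores. But pairwise scores are generally correlated even when $\Sigma$ is diagonal, since their models overlap. Under correlation, a volumetric spanner can inflate variances by a factor of order $K$. Moreover, information is no longer additive over scores, which is the property those proofs use. Indeed, correlated Gaussian features can rank their subsets in any order compatible with inclusion (Cover and Van Campenhout, 1977).

We show that a linear bound holds all the same. Our contributions are as follows. (a) For every covariance matrix, $4(K-1)$ scores suffice with no loss, and this is optimal up to a factor of about two. (b) A set of at most $12(K-1)$ scores can be found, to any tolerance $\delta$, by a number of convex programs that is logarithmic in $1/\delta$. (c) With unknown parameters, $O(K\log K)$ scores can be selected from data, with an arbitrarily small relative loss for every pair, even when the class sample sizes are far below $K$. None of these results assumes sparsity of the Bayes directions or bounds on the eigenvalues of $\Sigma$.

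Section 2 presents the pruning methods and their properties. Three examples are worked out in Section 3, and Section 4 discusses what remains open. The proofs of the theorems are collected in the Appendices.

## 2. LOSSLESS PRUNING

Let $Y\in\{1,\dots,K\}$ be the class label. Given $Y=k$, let $X\in\mathbb R^p$ be normal with mean $\mu_k$ and positive definite covariance $\Sigma$. A *score* is a linear statistic $\beta^\top X$ with $\beta\ne0$. Its separation for the pair $(k,l)$ is
$$\Delta_{kl}(\beta)=|\beta^\top(\mu_k-\mu_l)|/(\beta^\top\Sigma\beta)^{1/2}.$$
Cutting the score at the midpoint of its two means gives error probability $\Phi\{-\Delta_{kl}(\beta)/2\}$ in either class, where $\Phi$ is the standard normal distribution function. For a model $\mathcal M\subset\{1,\dots,p\}$, let $\Delta_{kl}(\mathcal M)$ be the maximum of $\Delta_{kl}(\beta)$ over $\beta$ supported on $\mathcal M$. This is the Mahalanobis distance based on the features in $\mathcal M$.

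### 2.1. Replacing a Score

Consider $N$ scores with coefficients $\beta_1,\dots,\beta_N$, scaled to have unit within-class variance. For PSIS, the index $e=1,\dots,N$ runs over the class pairs. We say that $\tilde\beta$ *replaces* $\beta$ if
$$\tilde\beta^\top(\mu_k-\mu_l)=\beta^\top(\mu_k-\mu_l)\ \text{ for all }k,l,\qquad \tilde\beta^\top\Sigma\tilde\beta\le\beta^\top\Sigma\beta. \tag{2.1}$$
A replacement separates every pair at least as well as the original score.

Let $C=(\beta_e^\top\Sigma\beta_f)$ be the correlation matrix of the scores. The signal of score $e$ is $a_e=\{\beta_e^\top(\mu_k-\mu_K)\}_{k<K}$. The signals span a space of dimension $d\le K-1$, which we identify with $\mathbb R^d$. We ignore the trivial case $d=0$. For $S\subset\{1,\dots,N\}$ and $x\in\mathbb R^d$, define
$$v_S(x)=\min\Big\{\alpha^\top C\alpha:\ \alpha\text{ is supported on }S,\ \sum_f\alpha_fa_f=x\Big\}, \tag{2.2}$$
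with $\min\emptyset=\infty$. A combination of the scores in $S$ replaces score $e$ if and only if $v_S(a_e)\le1$.

### 2.2. Theoretical Properties

**Theorem 1**—*Let $a_1,\dots,a_N$ span $\mathbb R^d$, and let $C$ be any $N\times N$ correlation matrix, possibly singular. Then there is a set $S$ such that*
$$|S|\le4d\qquad\text{and}\qquad v_S(a_e)\le1\ \text{ for every }1\le e\le N. \tag{2.3}$$

Appendix A contains the proof. For PSIS, the theorem says that at most $4(K-1)$ of the pairwise scores replace all of them. Ordinary joint LDA on the retained scores then makes each pairwise comparison at least as accurately as the score that was fitted for that pair. When $C=I$, (2.3) is the definition of a volumetric spanner. The bound does not involve $N$, so it can also be applied to all sparse scores at once.

**Corollary 1**—*For any $\mu_1,\dots,\mu_K$, $\Sigma$ and $s$, there is a model $\mathcal M$ with $|\mathcal M|\le4(K-1)s$ such that every score using at most $s$ features has a replacement supported on $\mathcal M$. In particular,*
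$$\Delta_{kl}(\mathcal M)\ge\max_{|\mathcal T|\le s}\Delta_{kl}(\mathcal T)\quad\text{for every }k\ne l. \tag{2.4}$$

To see this, suppose that every model of the allowed size fails. For each one, choose a score on at most $s$ features that it cannot replace. Apply Theorem 1 to this finite family. The features used by the retained scores form an allowed model that replaces the whole family, which is a contradiction. Example 3 shows that (2.4) can require $(2K-3)s$ features.

**Remark 1**—By (2.1), inequality (2.4) holds for every contrast of the class means, and not only for pairwise differences. It is thus an ordering of information matrices. For normal linear experiments with known covariance, this is equivalent to Blackwell's ordering (Hansen and Torgersen, 1974). Hence $\mathcal M$ has Bayes risk no larger than that of any $s$ features, for every prior and every loss function.

### 2.3. Pruning Method

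We relax the choice of $S$ by adding independent noise of variance $1/\lambda_f$ to score $f$. This device is known as virtual noise in experimental design (Müller and Pázman, 2003). Write $C_{ef}=c_e^\top c_f$ with unit vectors $c_e\in\mathbb R^N$, and let $z_e=(a_e,c_e)\in\mathbb R^{d+N}$. For $\lambda\in(0,\infty)^N$, define
$$B(\lambda)=\sum_f\lambda_fz_fz_f^\top,\qquad P(\lambda)=\mathrm{diag}(0_{d\times d},I_N)+B(\lambda).$$
The matrix $P(\lambda)$ is positive definite. Let $V(\lambda)$ be the upper left $d\times d$ block of its inverse, and put
$$v_e(\lambda)=a_e^\top V(\lambda)a_e,\qquad p_e(\lambda)=z_e^\top P(\lambda)^{-1}z_e.$$
Here $v_e(\lambda)$ is the analogue of (2.2) for the noisy scores. It is convex in $\lambda$; see (A.1).

Fix $0<\delta<1$ and start from $\lambda_f=1/\delta$ for all $f$. As long as $\sum_f\lambda_fp_f(\lambda)>5d$, replace $\lambda$ by a solution of the convex program
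$$\min_{\lambda'}\ \sum_fp_f(\lambda)\lambda'_f\quad\text{subject to}\quad\lambda'\ge\tfrac67\lambda,\quad v_e(\lambda')\le1+\delta\ \text{ for all }e. \tag{2.5}$$
Then run at most $12d$ steps of the greedy selection in Lemma 1 of Appendix A. Iteration (2.5) is an instance of the log-determinant heuristic of Fazel et al. (2003). In the present problem it has the following guarantee.

**Theorem 2**—*In the setting of Theorem 1, the iteration stops after at most $42(N/d)\log(2N/\delta)$ convex programs. The selected set satisfies $|S|\le12d$ and $v_S(a_e)\le1+\delta$ for every $e$.*

Appendix B contains the proof. The tolerance affects the number of programs, but not the bound on the number of retained scores.

### 2.4. Pruning with Estimated Parameters

Now let each pair $e=(k,l)$, $k<l$, have a coefficient $\beta_e$ fitted on a first sample, by PSIS or by any other method. We condition on that sample, and write $\Delta_{kl}=\Delta_{lk}=\Delta_{kl}(\beta_e)$ and $\Delta_{\min}=\min_{k\ne l}\Delta_{kl}$. An independent second sample has $n$ observations, with fixed class sizes that are all at least $m$. It gives class means $\hat\mu_k$ and a pooled covariance $\hat\Sigma$ with divisor $n-K$.

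Plugging these estimates into Theorem 1 is unsafe when $m\ll K$. With about $K$ scores, sampling noise alone creates apparent squared distances of order $K/m$. We therefore also control the $\ell_1$ norm of the combinations, as Fan et al. (2012) do for two classes.

Let $\hat\sigma_e^2=\beta_e^\top\hat\Sigma\beta_e$ and $\hat\Delta_e=|\beta_e^\top(\hat\mu_k-\hat\mu_l)|/\hat\sigma_e$. Fix $0<\varepsilon<1/2$ and let $\rho=\varepsilon/(5\log K)$. We say that $S$ *covers* $e=(k,l)$ if some $\tilde\beta_e=\sum_{f\in S}\alpha_f\beta_f$ satisfies
$$\tilde\beta_e^\top(\hat\mu_k-\hat\mu_l)>\hat\Delta_e\Big\{(1-\varepsilon)(\tilde\beta_e^\top\hat\Sigma\tilde\beta_e)^{1/2}+\rho\sum_{f\in S}\hat\sigma_f|\alpha_f|\Big\}. \tag{2.6}$$
Checking this is a convex problem. Almost surely, every set covers its own members.

The procedure starts with $S$ empty. While more than $8(K-1)$ pairs are uncovered, draw $8(K-1)$ of them uniformly without replacement. Add the draw to $S$ if it covers at least half of the uncovered pairs, and otherwise draw again. At the end, add all pairs that are still uncovered. The pruned rule for $e=(k,l)$ uses any $\tilde\beta_e$ satisfying (2.6). It prefers $k$ when $\tilde\beta_e^\top\{X-(\hat\mu_k+\hat\mu_l)/2\}>0$.

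We need one condition, for a given $0<\zeta<1$.

- **(C1)** (*Sample Size*) Assume that $K\ge3$ and
$$\min(m\Delta_{\min}^2,\ n-K)\ge800\,\varepsilon^{-2}(\log K)^2\log(2K^3/\zeta).$$

**Theorem 3**—*Assume (C1). The procedure makes at most $2\log_2K$ draws in expectation and returns a set with $|S|\le8(K-1)\log_2K$. With probability at least $1-\zeta$, simultaneously for all pairs, the pruned rule for $(k,l)$ has error probability at most $\Phi\{-(1-2\varepsilon)\Delta_{kl}/2\}$ in each of its two classes.*

Appendix C contains the proof. A class that wins all its comparisons wins the vote. Hence the pruned voting classifier errs in class $k$ with probability at most
$$\sum_{l\ne k}\Phi\{-(1-2\varepsilon)\Delta_{kl}/2\}.$$
Apart from the factor $1-2\varepsilon$, this is the union bound for the unpruned scores with ideal cutoffs. For instance, suppose that $\Delta_{\min}^2\ge c\log K$ with $c>8$. Then $m$ of order $(\log K)^2$ suffices for the error to tend to zero uniformly over the classes.

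## 3. EXAMPLES

The first example shows the possible saving, the second the effect of ignoring correlation, and the third the limit of pruning. All calculations are exact.

**Example 1. (Quadratic Union)**—Let $\Sigma=I$, with one feature for each pair $k<l$. Its mean is $1$ in class $k$, $-1$ in class $l$, and $0$ elsewhere. The best single feature for a pair is its own, with separation $2$, so the best models of size one have a union of size $K(K-1)/2$. Keep only the $K$ features along a cycle through the classes. A pair that has lost its own feature differs by $1$ in four retained features. Its distance is therefore still $2$.

**Example 2. (Ignored Correlation)**—Let $d=K-1$, and take the scores to be features $0,1,\dots,d$, with unit variances and all correlations equal to $1/2$. Let $\mu_K=0$. For $k<K$, let $\mu_k$ equal $1$ in feature $k$, $d^{-1/2}$ in feature $0$, and zero elsewhere. The set $S=\{1,\dots,d\}$ is a volumetric spanner, because $a_0=d^{-1/2}\sum_{j\in S}a_j$. This representation is unique, and it gives $v_S(a_0)=K/2$.

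**Example 3. (Lower Bound)**—We first construct $K$ means in $\mathbb R^{2K-3}$ such that each coordinate $j$ has a pair $(k,l)$ with
$$(\mu_{kj}-\mu_{lj})^2>\sum_{i\ne j}(\mu_{ki}-\mu_{li})^2. \tag{3.1}$$
For $K=2$, take two distinct numbers. To add a class, append two coordinates. They equal $(0,\tau)$ in class 1, $(\tau,0)$ in class 2, and $(0,0)$ in the other old classes. The new class has mean $(0,\dots,0,t,t)$. For small $\tau>0$, the old inequalities persist. For large $t$, the pairs joining the new class to classes 1 and 2 satisfy (3.1) for the two new coordinates, because $t^2-(t-\tau)^2\to\infty$. With $\Sigma=I$ and $s=1$, (2.4) thus requires all $2K-3$ features.

For general $s$, replace $X_j$ by the block of features $X_j/s+L(\xi_{ji}-\bar\xi_j)$, $1\le i\le s$. Here the $\xi_{ji}$ are independent standard normal variables and $\bar\xi_j$ is their block average. Blocks are independent within each class, so their squared distances add. A complete block carries the same information as $X_j$. The contribution of an incomplete block tends to zero as $L\to\infty$. For large $L$, (2.4) therefore requires all $(2K-3)s$ features.

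## 4. CONCLUDING REMARKS

A pairwise linear classifier has quadratically many scores, but linearly many of them suffice to reproduce every pairwise separation, whatever the common covariance. The worst-case size of a single model that matches every pair's best $s$ features lies between $(2K-3)s$ and $(4K-4)s$.

Our guarantees concern each pairwise comparison, and hence the union bound on the overall error. They do not compare the exact risks of voting before and after pruning. Also, pruning reduces the number of features to be measured, but not the cost of fitting the pairwise scores.

Three questions remain open. The first is the best constant in Theorem 1, which lies between 2 and 4. The second is whether the factor $\log K$ in the size bound of Theorem 3 can be removed at polylogarithmic class sample sizes. The third is whether a similar result holds when the classes have different covariance matrices.

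## Appendix A. Proof of Theorem 1

For a matrix $E$ of full row rank, $z^\top(EE^\top)^{-1}z=\min\{\|u\|^2:Eu=z\}$. Take the columns of $E$ to be the vectors $\lambda_f^{1/2}z_f$ and the last $N$ coordinate vectors. For $z=(x,y)$, this gives
$$z^\top P(\lambda)^{-1}z=\min\Big\{\Big\|y-\sum_f\alpha_fc_f\Big\|^2+\sum_f\frac{\alpha_f^2}{\lambda_f}:\ \sum_f\alpha_fa_f=x\Big\}. \tag{A.1}$$
The minimizer is linear in $z$. Taking $z=(a_e,0)$ gives $v_e(\lambda)$. The objective is jointly convex in $(\alpha,\lambda)$, so $v_e$ is convex.

Write $Q(\lambda)=\sum_f\lambda_fa_fa_f^\top$. Dropping the first term of the objective gives a lower bound on $v_e$, and using score $e$ alone gives an upper bound:
$$a_e^\top Q(\lambda)^{-1}a_e\le v_e(\lambda)\le1+1/\lambda_e. \tag{A.2}$$

The next lemma turns weights into a subset. It adapts the barrier method of Batson et al. (2012) to an indefinite quadratic form. Ravichandran (2020) uses a related barrier argument for restrictions of a matrix.

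**Lemma 1**—*Fix $\lambda\in(0,\infty)^N$. Write $B=B(\lambda)$, $V=V(\lambda)$ and $J=\mathrm{diag}(-V^{-1},I_N)$.*

*(i) The matrix $J+B$ is positive semidefinite with a kernel of dimension $d$, and $J+2B$ is positive definite.*

*(ii) Let $\Psi_0=\mathrm{tr}\{(J+2B)^{-1}B\}$. For any integer $q>2\Psi_0$, a greedy selection finds $S$ with $|S|\le q$ and $v_S(x)\le x^\top Vx$ for all $x$.*

**Proof.** We have $J+B=P(\lambda)-\mathrm{diag}(V^{-1},0)$, and $V^{-1}$ is the Schur complement of the lower right block of $P(\lambda)$. This proves the first claim in (i). The matrix $J+2B=(J+B)+B$ is a sum of positive semidefinite matrices. A vector in its kernel is annihilated by both, and hence by the nonsingular matrix $J$. This proves (i).

For (ii), let $\mathcal E$ be a subspace on which $J+tB$ is positive definite, and let the columns of $U$ be a basis of $\mathcal E$. Define
$$R(\mathcal E,t)=U\{U^\top(J+tB)U\}^{-1}U^\top,\qquad\Psi(\mathcal E,t)=\mathrm{tr}\{R(\mathcal E,t)B\}.$$
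Start with $\mathcal E=\mathbb R^{d+N}$ and $t=2$. Put $h=2/q$, so that $h\Psi_0<1$. Each step lowers $t$ by $h$ and intersects $\mathcal E$ with one hyperplane $z_f^\perp$. We show that this can be done while keeping positive definiteness and $\Psi\le\Psi_0$. If the form $B$ vanishes on $\mathcal E$, then $J$ is already positive definite there, and we stop.

Otherwise, let $x_i\ge0$ be the eigenvalues of the form $B$ relative to $J+tB$ on $\mathcal E$. Since $h\sum_ix_i<1$, the form $J+(t-h)B$ is still positive definite on $\mathcal E$. Relative to it, the eigenvalues are $y_i=x_i/(1-hx_i)$. Write $R=R(\mathcal E,t-h)$. If $z_f^\top Rz_f>0$, restriction to $z_f^\perp$ changes $R$ into $R-Rz_fz_f^\top R/(z_f^\top Rz_f)$. Therefore
$$\Psi(\mathcal E\cap z_f^\perp,t-h)=\sum_iy_i-\frac{z_f^\top RBRz_f}{z_f^\top Rz_f}. \tag{A.3}$$

Select the $f$ that maximizes the last ratio. The $\lambda$-weighted sums of its numerators and denominators are $\sum_iy_i^2$ and $\sum_iy_i$, and a numerator vanishes whenever its denominator does. So the maximum is at least $\sum_iy_i^2/\sum_iy_i$.

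Next, $x_i=y_i/(1+hy_i)$. Apply Chebyshev's sum inequality, with weights $y_i$, to the oppositely ordered sequences $y_i$ and $1/(1+hy_i)$. It gives $\sum_ix_iy_i\le(\sum_ix_i)(\sum_iy_i^2)/\sum_iy_i$. Hence
$$\sum_iy_i-\sum_ix_i=h\sum_ix_iy_i\le\frac{\sum_iy_i^2}{\sum_iy_i}.$$
Thus (A.3) is at most $\sum_ix_i\le\Psi_0$, as required.

After at most $q$ steps, $J$ is positive definite on $\{z_f:f\in S\}^\perp$, where $S$ is the set of selected indices. In particular,
$$a_f^\top\theta+c_f^\top w=0\ \text{ for all }f\in S\quad\Longrightarrow\quad\theta^\top V^{-1}\theta\le\|w\|^2. \tag{A.4}$$
Taking $w=0$ shows that $\{a_f:f\in S\}$ spans $\mathbb R^d$. Given $x$, let $\alpha$ attain the minimum in (2.2), and put $w=\sum_f\alpha_fc_f$. The Lagrange conditions provide a $\theta$ satisfying the left side of (A.4). Multiplying those equations by $\alpha_f$ and summing gives
$$v_S(x)=\|w\|^2=-x^\top\theta\le(x^\top Vx)^{1/2}\|w\|.$$
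This proves (ii). ∎

We now prove Theorem 1 in three steps. Step 1 finds suitable weights, Step 2 bounds $\Psi_0$, and Step 3 removes a tolerance.

**Step 1.** Fix $0<\delta<1$ and $0<\eta<1$. On the box $[\eta,1/\delta]^N$, map each $\lambda_e$ to the point of $[\eta,1/\delta]$ nearest to $\lambda_e+v_e(\lambda)-1-\delta$. This map is continuous, so it has a fixed point $\lambda$ by Brouwer's theorem.

If $v_e(\lambda)>1+\delta$, then $\lambda_e=1/\delta$, which contradicts (A.2). If $v_e(\lambda)<1+\delta$, then $\lambda_e=\eta$. Thus
$$v_e(\lambda)\le1+\delta\ \text{ for all }e,\quad\text{with equality unless }\lambda_e=\eta. \tag{A.5}$$
These conditions play the role of the equivalence theorem of Kiefer and Wolfowitz (1960).

By (A.2) and (A.5), $d=\sum_e\lambda_ea_e^\top Q(\lambda)^{-1}a_e\le2\sum_e\lambda_e$. Consequently,
$$\mathrm{tr}(J^{-1}B)=\sum_e\lambda_e\{1-v_e(\lambda)\}\le2N\eta-\delta\sum_e\lambda_e\le2N\eta-\delta d/2.$$
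We choose $\eta<\delta d/(4N)$, so that $\mathrm{tr}(J^{-1}B)<0$.

**Step 2.** Let $x_i\ge0$ be the eigenvalues of $B$ relative to $J+2B$. Then $J+B$ is congruent to $\mathrm{diag}(1-x_i)$, and $J$ is congruent to $\mathrm{diag}(1-2x_i)$. By Lemma 1(i), exactly $d$ of the $x_i$ equal one. Since $J$ is nonsingular with exactly $d$ negative eigenvalues, all the other $x_i$ are below $1/2$. Therefore
$$0>\mathrm{tr}(J^{-1}B)=\sum_i\frac{x_i}{1-2x_i}\ge-d+\sum_{x_i<1/2}x_i=\Psi_0-2d.$$

**Step 3.** Lemma 1(ii) now applies with $q=4d$. Together with (A.5), it gives a set $S$ with $|S|\le4d$ and $\max_ev_S(a_e)\le1+\delta$. There are finitely many sets, so one of them works along a sequence $\delta\to0$. That set satisfies (2.3). ∎

## Appendix B. Proof of Theorem 2

Call $\lambda$ feasible if $v_e(\lambda)\le1+\delta$ for all $e$. The starting point is feasible by (A.2). Write
$$D(\lambda)=\sum_f\lambda_fp_f(\lambda)=\mathrm{tr}\{P(\lambda)^{-1}B(\lambda)\}.$$
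Step 1 bounds the value of (2.5), Step 2 counts the iterations, and Step 3 applies Lemma 1.

**Step 1.** We show that, for feasible $\lambda$, the value of (2.5) is at most $6D(\lambda)/7+2d/3$. Define
$$\Lambda=\Big\{\lambda'\ge\tfrac67\lambda:\ \sum_fp_f(\lambda)\lambda_f'\le\tfrac67D(\lambda)+\tfrac23d\Big\}.$$
This set is convex and compact, and each $v_e$ is convex and continuous on it. By the minimax theorem, it suffices to find, for each probability vector $\omega$, some $\lambda'\in\Lambda$ with $\sum_e\omega_ev_e(\lambda')\le1+\delta$. By continuity, we may take all $\omega_e>0$.

Let $\alpha(x)$ be the minimizer in (A.1) for $z=(x,0)$. Let $\alpha^*_f(x)=\omega_fa_f^\top Q(\omega)^{-1}x$ be the weighted least squares coefficients. Both satisfy the constraint in (A.1). Define linear maps $Lx=\sum_f\alpha_f(x)c_f$ and $L^*x=\sum_f\alpha^*_f(x)c_f$, and put
$$T_1=\sum_e\omega_e\|c_e-L^*a_e\|^2,\quad T_2=\sum_e\omega_e\|(L-L^*)a_e\|^2,\quad T_3=\sum_e\omega_e\sum_f\frac{\alpha_f(a_e)^2}{\lambda_f}.$$
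Let $T=T_1+T_2+T_3$, which is positive because $T_3>0$. The normal equations $\sum_e\omega_e(c_e-L^*a_e)a_e^\top=0$ give
$$\sum_e\omega_e\|L^*a_e\|^2=1-T_1,\qquad\sum_e\omega_e\|c_e-La_e\|^2=T_1+T_2.$$
Feasibility and a direct calculation give, respectively,
$$\sum_e\omega_e\|La_e\|^2\le1+\delta-T_3,\qquad\sum_e\omega_e\sum_f\frac{\alpha_f^*(a_e)^2}{\omega_f}=d.$$

Using $\alpha(a_e)$ in (A.1) with $z=z_e$ shows that $\sum_e\omega_ep_e(\lambda)\le T$. Hence
$$\lambda'=\tfrac67\lambda+\frac{2d}{3T}\,\omega$$
belongs to $\Lambda$.

To bound $v_e(\lambda')$, use the coefficients $\frac34\alpha(a_e)+\frac14\alpha^*(a_e)$ in (A.1). For the first term, apply the identity
$$\|\tfrac34u+\tfrac14w\|^2=\tfrac34\|u\|^2+\tfrac14\|w\|^2-\tfrac3{16}\|u-w\|^2.$$
For the second, apply $(u+w)^2/(b+c)\le u^2/b+w^2/c$, valid for $b,c>0$. We obtain
$$\sum_e\omega_ev_e(\lambda')\le\tfrac34(1+\delta-T_3)+\tfrac14(1-T_1)-\tfrac3{16}T_2+\tfrac{21}{32}T_3+\tfrac3{32}T\le1+\delta.$$

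**Step 2.** The function $\log\det P(\lambda)$ is concave, with partial derivatives $p_f(\lambda)$. While $D(\lambda)>5d$, Step 1 shows that each iteration lowers it by at least $D(\lambda)/7-2d/3>d/21$.

At the starting point, Fischer's inequality and the arithmetic-geometric mean inequality give
$$\log\det P\le\log\det Q(\mathbf 1)+d\log(1/\delta)+N\log(1+1/\delta).$$
At any feasible point, (A.2) gives $\mathrm{tr}\{Q(\lambda)^{-1}Q(\mathbf 1)\}\le2N$. Also, the Schur complement of $Q(\lambda)$ in $P(\lambda)$ is at least $I_N$. Thus
$$\log\det P(\lambda)\ge\log\det Q(\lambda)\ge\log\det Q(\mathbf 1)-d\log(2N).$$
Since $d\le N$, the total decrease is at most $2N\log(2N/\delta)$. This proves the bound on the number of programs.

**Step 3.** Consider the final $\lambda$, and write $P=P(\lambda)$. The matrix $P+B$ exceeds $J+2B$ by a positive semidefinite matrix of rank $d$. So
$$B^{1/2}\{(J+2B)^{-1}-(P+B)^{-1}\}B^{1/2}$$
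is positive semidefinite with rank at most $d$. Its eigenvalues are at most one, because $J+2B\succeq B$. Hence
$$\Psi_0\le d+\mathrm{tr}\{(P+B)^{-1}B\}<d+D(\lambda)\le6d.$$
Lemma 1(ii) with $q=12d$ completes the proof. ∎

## Appendix C. Proof of Theorem 3

We use three known results.

**(F1)** (Cohen et al., 2015, Theorem 2.) Let $A$ be a matrix with $q$ columns. There is a diagonal matrix $W$ with entries in $[0,1]$, at most $2q$ of which differ from one, such that the orthogonal projection onto the column space of $WA$ has all diagonal entries at most $1/2$.

**(F2)** (Gurel-Gurevich et al., 2026, sharpening Schild et al., 2018.) Multiply the rows of the signed edge-vertex incidence matrix of a graph on $K$ vertices by nonnegative weights. Let $\Pi$ be the orthogonal projection onto the resulting column space. Then the matrix $(|\Pi_{ef}|)$ has spectral norm at most $2\log K$. Disconnected graphs are handled component by component.

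**(F3)** (Gordon's inequality; see Thrampoulidis et al., 2015, Theorem 3.) Let $Z\in\mathbb R^{r\times q}$, $g\in\mathbb R^r$ and $h\in\mathbb R^q$ have independent standard normal entries, and let $\psi$ be continuous on the unit sphere. Then
$$P\Big[\min_{\|v\|=1}\{\|Zv\|+\psi(v)\}<0\Big]\le2P\Big[\min_{\|v\|=1}\{\|g\|+h^\top v+\psi(v)\}\le0\Big].$$

**Lemma 2**—*Let $T$ be a set of pairs in which no $e$ is covered by $T\setminus\{e\}$. Then $|T|\le2(K-1)$.*

**Proof.** Coverage is unaffected by rescaling the scores or changing their signs. So assume that $\hat\sigma_e=1$ and $\beta_e^\top(\hat\mu_k-\hat\mu_l)=\hat\Delta_e>0$ for each $e=(k,l)$. Put $\hat c_f=\hat\Sigma^{1/2}\beta_f$, a unit vector. Define a matrix indexed by $T$ by
$$G_{ef}=\beta_f^\top(\hat\mu_k-\hat\mu_l)/\hat\Delta_e,\qquad e=(k,l).$$
Its diagonal entries equal one. Since $e$ is not covered, every $\alpha$ supported on $T\setminus\{e\}$ satisfies
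$$\sum_fG_{ef}\alpha_f\le(1-\varepsilon)\Big\|\sum_f\alpha_f\hat c_f\Big\|+\rho\|\alpha\|_1.$$
The right side is the support function of the sum of an ellipsoid and a cube. Hence we can write
$$G_{ef}=h_e^\top\hat c_f+R_{ef},\qquad\|h_e\|\le1-\varepsilon,\qquad|R_{ef}|\le\rho\ \text{ for }f\ne e.$$
On the diagonal, this defines $R_{ee}=1-h_e^\top\hat c_e>0$.

Let $A$ be the incidence matrix of the graph with edge set $T$, with row $e$ divided by $\hat\Delta_e$. Delete one column, which leaves the column space unchanged. Every column of $G$ lies in this space.

Suppose that $|T|>2(K-1)$. By (F1), there is $W=\mathrm{diag}(w_e)\ne0$ such that the projection $\Pi$ onto the column space of $WA$ has $\Pi_{ee}\le1/2$. The reflection $O=2\Pi-I$ is orthogonal, has nonpositive diagonal entries, and satisfies $OWGW=WGW$. Taking traces gives
$$\|w\|^2=\sum_{e,f}O_{ef}w_ew_f\,h_e^\top\hat c_f+\sum_{e,f}O_{ef}w_ew_fR_{ef}.$$
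By orthogonality and the Cauchy–Schwarz inequality, the first sum is at most $(1-\varepsilon)\|w\|^2$. The diagonal terms of the second sum are nonpositive. By (F2), its other terms add up to at most $4\rho(\log K)\|w\|^2=0.8\,\varepsilon\|w\|^2$. This is a contradiction. ∎

The rest of the proof has three steps. Step 1 bounds the size of $S$, Step 2 controls the estimation errors, and Step 3 bounds the error probabilities.

**Step 1.** We follow the sampling argument of Clarkson (1995). Let $b=8(K-1)$, and suppose that $u>b$ pairs are uncovered. In any set of $b+1$ pairs, consider the members that are not covered by the others. Coverage is monotone in the covering set, so these members satisfy the hypothesis of Lemma 2. There are thus at most $2(K-1)$ of them.

By exchangeability, a random draw of size $b$ fails to cover at most $2(K-1)(u-b)/(b+1)\le u/4$ of the $u$ pairs in expectation. By Markov's inequality, it is accepted with probability at least $1/2$. Initially $u/b=K/16$, and each accepted draw at least halves $u$. The accepted draws and the final addition therefore number at most $\log_2K$ in total. This proves both claims about the procedure.

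**Step 2.** Now scale the scores so that $\beta_f^\top\Sigma\beta_f=1$. Put $\eta=\rho/4<1/40$, $r=n-K$ and $\hat C=(\beta_e^\top\hat\Sigma\beta_f)$. Consider the events
$$\max_{k,f}|\beta_f^\top(\hat\mu_k-\mu_k)|\le\eta\Delta_{\min},\qquad\max_f|\hat\sigma_f-1|\le\eta, \tag{A.6}$$
$$(\alpha^\top\hat C\alpha)^{1/2}\ge(1-\eta)(\alpha^\top C\alpha)^{1/2}-\eta\|\alpha\|_1\quad\text{for all }\alpha. \tag{A.7}$$
By normal and chi-squared tail bounds, the events in (A.6) fail with probabilities at most $2KNe^{-m\eta^2\Delta_{\min}^2/2}$ and $2Ne^{-r\eta^2/2}$.

Inequality (A.7) is of the type proved by Raskutti et al. (2010). To obtain it, write $C=\Gamma^\top\Gamma$, where $\Gamma$ has full row rank and unit columns. Then $\hat C$ has the distribution of $\Gamma^\top Z^\top Z\Gamma/r$. Define the norm $\|v\|_*=\min\{\|\alpha\|_1:\Gamma\alpha=v\}$, and apply (F3) with
$$\psi(v)=r^{1/2}(\eta\|v\|_*-1+\eta).$$
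The minimum on the right side of (F3) is positive whenever $\|g\|>(1-\eta)r^{1/2}$ and $\|\Gamma^\top h\|_\infty\le\eta r^{1/2}$. So (A.7) fails with probability at most $(4N+2)e^{-r\eta^2/2}$.

Since $N=K(K-1)/2$, both $2KN$ and $6N+2$ are at most $K^3$. Also, $2\eta^{-2}=800\,\varepsilon^{-2}(\log K)^2$. By (C1), the events (A.6) and (A.7) hold together with probability at least $1-\zeta$.

**Step 3.** Work on these events. Let $\tilde\beta_e=\sum_f\alpha_f\beta_f$ satisfy (2.6), and let $\sigma=(\alpha^\top C\alpha)^{1/2}$ be the standard deviation of its score. By (A.6), $\hat\Delta_e\ge(1-3\eta)\Delta_{kl}$. The expression in braces in (2.6) is nonnegative and is at least
$$(1-\varepsilon)(1-\eta)\sigma+(3-4\eta)\eta\|\alpha\|_1.$$
In class $k$, the statistic $\tilde\beta_e^\top\{X-(\hat\mu_k+\hat\mu_l)/2\}$ has mean
$$\tfrac12\tilde\beta_e^\top(\hat\mu_k-\hat\mu_l)+\tilde\beta_e^\top(\mu_k-\hat\mu_k).$$
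By the preceding bounds, this mean is at least
$$\frac{\Delta_{kl}}2\Big[(1-3\eta)(1-\eta)(1-\varepsilon)\sigma+\{(1-3\eta)(3-4\eta)-2\}\eta\|\alpha\|_1\Big].$$
The coefficient of $\|\alpha\|_1$ is positive, and $4\eta\le\varepsilon$. So the mean is at least $(1-2\varepsilon)\Delta_{kl}\sigma/2$. In class $l$, the same argument shows that the mean is at most the negative of this bound. Given the training data, the statistic is normal with standard deviation $\sigma$, and the theorem follows. ∎
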